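# Inertia margin of force learning without a force sensor

Claude

*Autonomous unpublished manuscript*

*Learning a periodic contact force without measuring it relies on a model of the robot's inertia. We ask how wrong this model may be, when the environment has constant stiffness and damping. The laws of Li and Burdet, without forgetting and linearised about a one-dimensional static contact at the origin, are destabilised by arbitrarily small errors. The best linear time-invariant sensorless controller that learns $N$ harmonics at rate $\sigma$ tolerates an error of order $d/(N\sigma)$, capped by the robot's inertia, where $d$ is the environment's least damping. This holds in any dimension, if the learned band reaches the environment's corner frequencies and $\sigma$ exceeds neither the inverse period nor half of these frequencies. An ideal force sensor removes the trade-off.*

## I. System dynamics

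Near a static contact, a gravity-compensated robot with $n$ degrees of freedom and its environment obey

$$(M+\Delta)\ddot x=u+f,\qquad f=F^*(t)-Kx-D\dot x. \tag{1}$$

The modelled inertia $M$ and the stiffness $K$ are symmetric positive definite, and the damping $D$ is symmetric positive semidefinite. All three are constant, with smallest eigenvalues $m$, $k$ and $d$ respectively. The force $F^*$ and the desired force $F_d$ have period $T$. The *inertia error* $\Delta$ is an unknown constant real symmetric matrix with spectral norm $\|\Delta\|\le\mu<m$. The analysis of Li and Burdet [1], developed further in [2], takes $\Delta=0$.

Given a number of harmonics $N\ge1$ and a rate $\sigma>0$, we write

$$\omega=\frac{2\pi}{T},\quad s_j=ij\omega,\quad \Omega=N\omega,\quad Z(s)=K+Ds,\quad \Pi=\{\operatorname{Re}s>-\sigma\}.$$

A *sensorless controller* is a real, causal, linear time-invariant law $u=-F_d-C(s)x$. It may contain delays and acceleration feedback. We only require that the closed-loop compliance

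$$H_\Delta(s)=[(M+\Delta)s^2+Z(s)+C(s)]^{-1},\qquad H\equiv H_0,$$

exists for large $\operatorname{Re}s$. When $\Delta=0$, the force error is $f-F_d=(I-ZH)(F^*-F_d)$. We impose two requirements.

**(R) Rate.** For every $\|\Delta\|\le\mu$, $H_\Delta$ extends holomorphically to $\Pi$.

**(A) Accuracy.** $\|I-Z(s_j)H(s_j)\|\le\delta$ for $|j|\le N$.

Condition (R) is necessary for transients to decay as $e^{-\sigma t}$. Condition (A) says that at most a fraction $\delta$ of the first $N$ harmonics and of the mean of $F^*-F_d$ remains in the force error. It is required only when the model is correct. The *inertia margin* $\mu^*$ is the supremum of the $\mu<m$ for which some sensorless controller meets both requirements.

## II. Simultaneous adaptation with an inertia error

Let $n=1$, $\nabla y(t)=y(t)-y(t-T)$ and $\varepsilon=\dot x-\dot x_r+\alpha(x-x_r)$. With the forgetting factor set to zero, the controllers of [1] read

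$$\begin{aligned}
u&=m[\ddot x_r-\alpha(\dot x-\dot x_r)]-\Gamma\varepsilon-F-K_Sx-K_D\dot x,\\
\nabla F&=Q_F(\varepsilon+Q_r\nabla\eta),\\
L\nabla\eta&=Q_r(F_d-F-K_Sx_r-K_D\dot x_r).
\end{aligned}\tag{2}$$

The full law has $\eta=K_Sx_r+K_D\dot x_r$. The law that neglects damping has $\eta=x_r$ and $K_D=0$.

Take $F^*=F_d$ constant. Then $x=x_r=0$, $F=F_d$ is an equilibrium for any constant learned values $K_S,K_D$. The updates of $K_S$ and $K_D$ in [1] are quadratic there, so they drop out of the linearisation.

**Proposition 1.** *For all positive gains, the linearisation of (1)–(2) at this equilibrium has an exponentially growing solution*

- *for every $\Delta\in(-m,0)$, if $K_D=0$;*
- *for every sufficiently small $\Delta\ne0$ with the sign of $K_D$, if $K_D\neq0$.*

This is shown in Appendix A. It includes the case where the impedance has been learned perfectly.

A related effect is known for reaction force observers, where overestimating the inertia creates a right half-plane zero [3]. Both observations concern particular control structures. We next determine how much of this fragility is unavoidable.

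## III. Inertia margin

Define

$$\mu_0=\max\Big\{\frac{k}{\Omega^2},\ \frac{d}{N\sigma},\ \frac{\delta k}{N\sigma\Omega}\Big\}. \tag{3}$$

**Theorem 1.** *Let $0<\sigma T\le1$ and $0\le\delta\le1/4$.*

*(a) Suppose that $K\le\Omega D$, or that $K$ and $D$ have a common eigenvector for the eigenvalues $k$ and $d$. Then $\mu^*\le200\,\mu_0$.*

*(b) Suppose that $2\sigma d\le k$. For every $\mu<m$ with $\mu\le\mu_0/250$, a finite-dimensional controller using only position and velocity satisfies (R) and (A). All its closed-loop poles have real part below $-\sigma$.*

The proofs are in Appendices B and C. The common eigenvector exists when $n=1$ or when $D$ is a multiple of $K$. If $2\sigma D\le K\le\Omega D$, both parts apply and the middle term of (3) is the largest. Hence

$$\mu^*\asymp\min\Big\{m,\frac{d}{N\sigma}\Big\}, \tag{4}$$

with constants independent of $n$ and of all other parameters.

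The constants of Theorem 1 are crude. For light damping, Appendix D finds the exact one.

**Theorem 2.** *Let $n=1$ and $\delta=0$, and fix $k$, $T$ and $0<\mu<m$. Let $\sigma^*(N,d)$ be the supremum of the rates for which (R) and (A) can be met. Then*

$$\lim_{N\to\infty}\ \lim_{d\downarrow0}\ \frac{\mu N\sigma^*(N,d)}{d}=\frac1\lambda,\qquad 1.13<\frac1\lambda<1.17,$$

*where $\lambda$ is the norm of the integral operator on $L^2(0,1)$ with kernel $2\sqrt{xy}/(x+y)$.*

The reduction of a real stability margin to Nevanlinna–Pick interpolation is due to Tannenbaum and Khargonekar [4], [5]. It is used to obtain optimal convergence rates in [6]. The best coprime-factor margin compatible with regulation is found in [7], and trade-offs for repetitive control with an uncertain period are computed in [8]. Our contribution is to estimate the interpolation problem from both sides, uniformly in the number of harmonics. To our knowledge, the law (4) and its constant are new.

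The law cannot be reached by a small-gain argument. For $n=1$ and $\delta=0$, small gain requires $\mu<|Z(i\Omega)|/\Omega^2$, which is of order $d/\Omega$ when $k\le\Omega d$. The quantity $d/(N\sigma)$ exceeds $d/\Omega$ by the factor $2\pi/(\sigma T)$.

## IV. Discussion

### A. All harmonics

The laws (2) act on every harmonic. Suppose that $D>0$ or $D=0$. Letting $N\to\infty$ in Theorem 1(a), after decreasing $\sigma$ if necessary, gives the following consequence.

*No sensorless controller has accuracy $\delta=1/4$ at all harmonics while satisfying (R) for some $\mu,\sigma>0$.*

This differs from the classical obstruction to exponentially stable repetitive control of strictly proper plants [9]. Our class contains $C=-Ms^2$, which for $\Delta=0$ is exact at every frequency and gives the stable compliance $Z^{-1}$. The obstruction here comes from the inertia error.

The growing modes of Proposition 1 can be avoided if the exponential rate is given up. For $n=1$, choose $r_j=r_{-j}>0$ with $\sum_{j\in\mathbb Z}r_j=1/m$, and set

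$$Y(s)=\Big(\sum_{j\in\mathbb Z}\frac{r_j}{s-s_j}\Big)^{-1},\qquad C=sY-ms^2.$$

Then $H(s_j)=1/Z(s_j)$ for all $j$. For $\operatorname{Re}s>0$, Cauchy–Schwarz gives $\operatorname{Re}Y\ge m\operatorname{Re}s$. Thus $1/(sH_\Delta)=Y+\Delta s+d+k/s$ has no zero there, for any $\Delta>-m$.

### B. No damping

If $D=0$, $\delta=0$ and $\sigma T\le1$, the margin is of order $\min\{m,k/\Omega^2\}$. Slower learning therefore does not improve its order. The last term of (3) shows that accepting a residual $\delta$ is worth, up to constants, as much as a physical damping $\delta k/\Omega$.

### C. Force sensing

Li and Burdet suggest that measuring the force could speed up trajectory adaptation [1, Sec. IV-C]. Theorem 1 and the next result, proved in Appendix E, quantify this advantage.

**Proposition 2.** *Suppose that $f$ is measured exactly and $2\sigma D\le K$. For every $N$ and every $\mu<m$, there is a finite-dimensional controller such that, for all $\|\Delta\|\le\mu$, the closed-loop poles have real part below $-\sigma$ and the harmonics $|j|\le N$ of the steady force error vanish.*

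### D. Scope

Theorem 1(a) holds even when $K$ and $D$ are known. The controllers of Theorem 1(b) and Proposition 2 use this knowledge, and we place no limit on their gain or bandwidth. Nonlinear laws are covered only through time-invariant linearisations. We make no claim about time-varying controllers, or about schemes that identify the inertia by probing.

## V. Appendix

We use the notation

$$b(s)=\frac{s}{s+2\sigma},\qquad B(s)=\prod_{|j|\le N}b(s-s_j),\qquad G_{jl}=\frac1{2\sigma+i(j-l)\omega}.$$

The function $b$ maps $\Pi$ conformally onto the unit disc, and $\widehat\Pi=\overline\Pi\cup\{\infty\}$ onto the closed disc. A function $V$ is called *real* if $V(\bar s)=\overline{V(s)}$.

Pick's theorem [10, Ch. I] takes the following form. Finitely many values $\psi_j$ are attained at the points $s_j$ by a holomorphic $\psi$ with $|\psi|\le1$ on $\Pi$ if and only if $[(1-\psi_j\bar\psi_l)G_{jl}]\ge0$. In that case $\psi$ can be chosen rational. By a Cayley transform, any holomorphic $\Phi$ with positive real part on $\Pi$ satisfies $[(\Phi(s_j)+\overline{\Phi(s_l)})G_{jl}]\ge0$.

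### A. Proof of Proposition 1

We look for a solution proportional to $e^{st}$ in which $x_r$ has amplitude one. Put $p=1-e^{-sT}$ and $\hat Z=K_S+K_Ds$. The amplitude of $\eta$ is $A=\hat Z$ for the full law and $A=1$ for the other law. By (2), the amplitudes of $F-F_d$, $\varepsilon$ and $x$ are respectively

$$-\hat Z-\frac{LpA}{Q_r},\qquad E=-p\Big[\frac{\hat Z+LpA/Q_r}{Q_F}+Q_rA\Big],\qquad 1+\frac{E}{s+\alpha}.$$

The remaining equation is $m\dot\varepsilon+\Gamma\varepsilon=f-\Delta\ddot x-F-K_Sx-K_D\dot x$. It becomes

$$\chi(s)\equiv\Big(ms+\Gamma+\frac{\hat Z}{s+\alpha}\Big)E-\frac{LpA}{Q_r}+(\Delta s^2+Z)\Big(1+\frac E{s+\alpha}\Big)=0.$$

If $K_D=0$, then $A$ and $E$ are bounded for $s\ge0$, so $\chi(s)/s^2\to\Delta$ as $s\to+\infty$. Since $\chi(0)=k>0$, there is a positive root whenever $\Delta<0$.

If $K_D\ne0$, put $q(p)=p[(1+Lp/Q_r)/Q_F+Q_r]$. As $|s|\to\infty$ in $\operatorname{Re}s\ge0$,

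$$\chi(s)/s^2=\Delta-(m+\Delta)K_D\,q(1-e^{-sT})+O(1/|s|).$$

The polynomial $q$ increases from zero on $[0,1]$. For small $\Delta$ with the sign of $K_D$, the leading term therefore vanishes at some $s_*>0$. This term is nonconstant and has period $i\omega$. By Hurwitz's theorem, $\chi$ has roots $s_*+s_j+o(1)$ as $j\to\infty$. ∎

### B. Proof of Theorem 1(a)

Let $J=\{j\in\mathbb Z:N/2<j\le N\}$ and $\ell=|J|\ge N/2$.

**Lemma 1.** *Let $\sigma T\le1$. No real holomorphic function $w$ on $\Pi$ omits $(-\infty,-1]\cup[1,\infty)$ and satisfies*

$$\frac1{w(s_j)}=-\frac{aN^2}{j^2}+\kappa_j\quad(j\in J),\qquad 0\le a\le\frac1{200},\quad|\kappa_j|\le\frac{\sigma T}{40}.$$

*Proof.* Suppose that $w$ exists. The principal root $\Phi=\sqrt{(1+w)/(1-w)}$ is real and holomorphic, with positive real part. Hence

$$P_{jl}=(\Phi(s_j)+\overline{\Phi(s_l)})\,G_{jl},\qquad j,l\in J\cup(-J),$$

is positive semidefinite.

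Let $h(g)=\sqrt{(1+g)/(1-g)}$. For $|g|\le0.045$ we have $|h'(g)|=|1-g^2|^{-1/2}|1-g|^{-1}\le1.05$. Since $\Phi^2=-h(1/w)^2$ at the nodes, for $j\in J$ we can write

$$\Phi(s_j)=i\epsilon_jy_j+\zeta_j,\qquad\epsilon_j=\pm1,\qquad y_j=h(-aN^2/j^2).$$

The derivative of $aN^2/j^2$ in $j$ has modulus at most $16a/N$ on $[N/2,N]$. It follows that

$$0.98\le y_j\le1,\qquad|y_j-y_l|\le0.09\,\frac{|j-l|}N,\qquad|\zeta_j|\le0.027\,\sigma T.$$

*The signs agree.* The diagonal entries satisfy $P_{jj}\le0.027\,T$. If $\epsilon_j\ne\epsilon_{j+1}$, then $2\sigma\le\omega/\pi$ gives

$$|P_{j,j+1}|\ge\frac{1.9}{1.05\,\omega}>0.28\,T,$$

which contradicts positivity. So all $\epsilon_j$ equal one sign $\epsilon$.

*Coupling between positive and negative harmonics.* For $j,l\in J$, put $t=(j+l)\omega\in[2\omega,2\Omega]$. Then $P_{j,-l}=(\Phi(s_j)+\Phi(s_l))/(2\sigma+it)$ and $|2\sigma+it|\le1.013\,t$. Thus

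$$\epsilon\operatorname{Re}P_{j,-l}\ge\frac{1.96}{1.013^2\,t}-\frac{0.054}{t}\ge\frac{0.92}{\Omega}.$$

Testing $P$ on the vector equal to $1$ on $J$ and $-\epsilon$ on $-J$ yields

$$\sum_{j,l\in J}P_{jl}\ge0.92\,\frac{\ell^2}\Omega. \tag{5}$$

*Coupling among positive harmonics.* We have

$$G_{jl}=\frac1{1-e^{-2\sigma T}}\int_0^Te^{-2\sigma t}e^{-i(j-l)\omega t}\,dt.$$

Orthogonality of the exponentials gives $\|G\|\le T/(1-e^{-2\sigma T})\le1.2/\sigma$. Therefore

$$\sum_{j,l\in J}P_{jl}=\sum_{j,l\in J}i\epsilon(y_j-y_l)G_{jl}+2\operatorname{Re}\sum_{j,l\in J}\zeta_jG_{jl}\le0.09\,\frac{\ell^2}\Omega+0.0648\,T\ell.$$

As $T=2\pi N/\Omega\le4\pi\ell/\Omega$, the right side is below $0.91\,\ell^2/\Omega$. This contradicts (5). ∎

Now assume that (R) and (A) hold with $\mu>200\mu_0$. The identity

$$(I+\Delta s^2H)(I-\Delta s^2H_\Delta)=I$$

extends to $\Pi$, so $I+\Delta s^2H$ is invertible there. Take a real unit vector $v$ and $\Delta=\nu vv^T$ with $|\nu|\le\mu$. Then $1+\nu s^2v^THv\neq0$, so

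$$w=\mu s^2v^THv\quad\text{omits}\quad(-\infty,-1]\cup[1,\infty). \tag{6}$$

For $j\in J$, write $y=j\omega\in(\Omega/2,\Omega]$ and $S_j=I-Z(s_j)H(s_j)$.

*Common eigenvector.* Choose $v$ with $Kv=kv$ and $Dv=dv$. Put $\tau=v^TS_jv$, so that $|\tau|\le\delta$. Then

$$\frac1{w(s_j)}=-\frac k{\mu y^2}-\frac{idy+k\tau}{\mu y^2(1-\tau)}.$$

This has the form in Lemma 1, with $a=k/(\mu\Omega^2)<1/200$ and

$$|\kappa_j|\le\frac43\,\frac{2d+4\delta k/\Omega}{\mu\Omega}\le\frac{4\sigma T\mu_0}{\pi\mu}<\frac{\sigma T}{40}.$$

*The case $K\le\Omega D$.* Here $D>0$. Choose $v$ with $Dv=dv$, and put

$$K'=D^{-1/2}KD^{-1/2},\qquad r=\|(K'+iyI)^{-1}v\|.$$

Since $0<K'\le\Omega I$, we have $yr\ge1/\sqrt5$. Moreover, $|\operatorname{Im}v^TZ(s_j)^{-1}v|=yr^2/d$ and $\|v^TZ(s_j)^{-1}\|\le r/d$. Using $H(s_j)=Z(s_j)^{-1}(I-S_j)$, we obtain

$$|w(s_j)|\ge\frac{\mu y}{d}\,yr\,(yr-\delta)\ge\frac{\mu\Omega}{23d}.$$

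This has the form in Lemma 1, with $a=0$ and $|\kappa_j|\le23\sigma T\mu_0/(2\pi\mu)<\sigma T/40$.

Both cases contradict the lemma. ∎

### C. Proof of Theorem 1(b)

We first show that it is enough to construct a suitable compliance.

**Lemma 2.** *Let $\mu<m$ and $H=V/(s+2\sigma)^2$, where $V$ is real, holomorphic on $\Pi$ and continuous on $\widehat\Pi$, with $V(\infty)=cI$. Suppose that $I+\Delta s^2H=I+\Delta b^2V$ is invertible on $\widehat\Pi$ for all $\|\Delta\|\le\mu$. Then a finite-dimensional position and velocity feedback has nominal compliance $H(s_j)$ at each $s_j$, $|j|\le N$, and has all closed-loop poles in $\operatorname{Re}s<-\sigma$ for all $\|\Delta\|\le\mu$.*

*Proof.* Invertibility at infinity gives $\mu|c|<1$. For $\epsilon>0$, set

$$V_\epsilon=V+B\,t_\epsilon\,(M^{-1}-cI),\qquad t_\epsilon(s)=\frac{\epsilon(s+\sigma)}{1+\epsilon(s+\sigma)}.$$

This preserves the values at the nodes and gives $V_\epsilon(\infty)=M^{-1}$.

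On $\widehat\Pi$, $t_\epsilon$ lies in the disc with diameter $[0,1]$. The normal matrix $(1-t_\epsilon)cI+t_\epsilon M^{-1}$ therefore has norm at most $\max\{|c|,1/m\}<1/\mu$. Its difference from $b^2V_\epsilon$ tends to zero as $|s|\to\infty$, uniformly in $\epsilon$. On bounded sets, $V_\epsilon\to V$ uniformly as $\epsilon\to0$. Hence $I+\Delta b^2V_\epsilon$ is invertible on $\widehat\Pi$ for small $\epsilon$ and all admissible $\Delta$.

By Fejér's theorem, $V_\epsilon$ is a uniform limit of polynomials in $b$ with real matrix coefficients. Lagrange corrections tending to zero restore the values at the nodes and at infinity. By compactness, invertibility persists for a close enough approximant $\tilde V$.

Put $\tilde H=\tilde V/(s+2\sigma)^2$ and $C=\tilde H^{-1}-Ms^2-Z$. Since $s^2\tilde H\to M^{-1}$, the rational matrix $C$ is $O(s)$, so it needs only position and velocity. Its compliances $\tilde H(I+\Delta s^2\tilde H)^{-1}$ have no pole in $\overline\Pi$.

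Finally, let $C=C_1C_2^{-1}$ be a right coprime polynomial fraction. The compliances equal $C_2[((M+\Delta)s^2+Z)C_2+C_1]^{-1}$, and this fraction is also right coprime. A minimal realisation of $C$ thus leaves no hidden closed-loop modes. ∎

*Interpolation kernels.* We use a causal form of Fejér-kernel interpolation. Let

$$p_j(s)=\frac1T\int_0^Te^{-(s-s_j)t}\,dt=\frac{1-e^{-sT}}{T(s-s_j)},\qquad\Sigma(s)=\sum_{|j|\le N}|p_j(s)|^2.$$

Then $p_j(s_j)=1$ and $p_j(s_l)=0$ for $l\ne j$. On $\overline\Pi$, Bessel's inequality and convexity in $\sigma T\in[0,1]$ give

$$\Sigma(s)\le\frac{e^{2\sigma T}-1}{2\sigma T}\le1+2.2\,\sigma T. \tag{7}$$

If also $|s|\ge2\Omega$, then $|s-s_j|\ge|s|/2$. Treating $j=0$ separately,

$$\Sigma(s)\le\frac{(1+e)^2(8N+1)}{T^2|s|^2}\le\frac{3.2\,\Omega^2}{|s|^2}\le0.8. \tag{8}$$

*The case $\mu_0=k/\Omega^2$.* Take $H=\sum_{|j|\le N}Z(s_j)^{-1}p_j^3$, which is exact at the nodes. Since $\|Z(s_j)^{-1}\|\le1/k$, (7) and (8) give

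$$\|s^2H\|\le|s|^2\Sigma^{3/2}/k\le23\,\Omega^2/k,$$

and $s^2H\to0$ at infinity. Thus $\|\Delta s^2H\|<1$ and Lemma 2 applies.

*The remaining case.* Here $d_1\equiv\max\{d,\delta k/\Omega\}=N\sigma\mu_0$. Define

$$\mu_1=\frac{\mu_0}{250},\qquad D_1=D+\frac{\delta k}\Omega I,\qquad Z_1=K+D_1s.$$

Then $D_1\ge d_1I$ and $K\ge2\sigma d_1I$. Also $\|I-ZZ_1^{-1}\|=\|(Z_1-Z)Z_1^{-1}\|\le\delta$ at the nodes. It therefore suffices to achieve $H(s_j)=Z_1(s_j)^{-1}$.

Set

$$\theta(s)=\frac{s^2}{s+2\sigma},\qquad X_\Delta=d_1I+\theta\,(2\mu_1I+\Delta),\qquad Y_j=\frac{Z_1(s_j)}{s_j+2\sigma}-X_0(s_j).$$

With $y=j\omega$, the Hermitian part of $Y_j$ is

$$\frac{2\sigma(K+2\mu_1y^2I)+y^2D_1}{4\sigma^2+y^2}-d_1I\ge0.$$

Let $z=d_1+6\mu_1\Omega$. Then $U_j=(Y_j-zI)(Y_j+zI)^{-1}$ is a contraction and $I-U_j$ is invertible. Define

$$\Theta=\sum_{|j|\le N}U_jp_j^2,\qquad Q_\Delta=(X_\Delta+zI)-(X_\Delta-zI)\Theta,\qquad H=\frac{(I-\Theta)Q_0^{-1}}{s+2\sigma}.$$

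We claim that $Q_\Delta$ is invertible on $\overline\Pi$ for $\|\Delta\|\le\mu_1$. On $\overline\Pi$ we have $|\theta|\le|s|$. We also have $\operatorname{Re}\theta\ge-3\sigma$, because $\theta=s-2\sigma+4\sigma^2/(s+2\sigma)$. The matrix $X_\Delta$ is normal, and each of its eigenvalues $\xi$ satisfies

$$\operatorname{Re}\xi\ge r\equiv d_1-9\mu_1\sigma\ge241N\mu_1\sigma.$$

If $|s|\le2\Omega$, then $|\xi|\le z$. Using $z-r\le47N\mu_1/T$, we get

$$\Big|\frac{\xi-z}{\xi+z}\Big|^2\le\frac{z-r}{z+r}\le\frac1{1+10\sigma T}<\frac1{(1+2.2\sigma T)^2}.$$

If $|s|\ge2\Omega$, we still have $|\xi-z|<|\xi+z|$. Since $\|\Theta\|\le\Sigma$, (7) and (8) give in both regions

$$\|(X_\Delta+zI)^{-1}(X_\Delta-zI)\Theta\|<1,$$

which proves the claim.

Consequently $H$ is real and holomorphic, and $I+\Delta s^2H=Q_\Delta Q_0^{-1}$ is invertible on $\overline\Pi$. At infinity, $(s+2\sigma)^2H\to I/(2\mu_1)$, so invertibility holds there too. At the nodes, $\Theta(s_j)=U_j$ gives

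$$H(s_j)^{-1}=(s_j+2\sigma)(X_0(s_j)+Y_j)=Z_1(s_j).$$

Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

*Reduction to a Pick matrix.* Let $d>0$. The map $\phi\mapsto2\phi/(1+\phi^2)$ sends the unit disc conformally onto the complement of the rays in (6). Under (R) we can therefore write $\mu s^2H=2\phi/(1+\phi^2)$, with $\phi$ holomorphic and $|\phi|<1$. As $\phi$ has a double zero at $0$, Schwarz's lemma gives $\phi=b^2\psi$ with $|\psi|\le1$.

For $j\neq0$, put $\gamma_j=k/(\mu j^2\omega^2)$ and let $\phi_j$ be the root in the unit disc of

$$\frac12\Big(\phi_j+\frac1{\phi_j}\Big)=-\gamma_j-\frac{id}{\mu j\omega}. \tag{9}$$

Condition (A) says that $\psi(s_j)=\psi_j$ for $|j|\le N$, where

$$\psi_0=\frac{2\mu\sigma^2}{k},\qquad\psi_j=\frac{\phi_j}{b(s_j)^2}\quad(j\ne0).$$

Hence $P=[(1-\psi_j\bar\psi_l)G_{jl}]\ge0$ is necessary.

Conversely, suppose $P>0$. Pick's theorem, applied to slightly enlarged data, gives a rational interpolant with $\sup|\psi|<1$. Averaging it with $\overline{\psi(\bar s)}$ makes it real. Lemma 2 with $V=2\psi/[\mu(1+b^4\psi^2)]$ then gives a controller.

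*The limit $d\to0$.* Fix $N$ with $\mu\Omega^2>k$, fix $\rho>0$, and put $\sigma=\rho d/\mu$. The off-diagonal entries of $P$ stay bounded, and $P_{00}\to+\infty$. For $j\neq0$, the imaginary part of (9) and $|b(s_j)|^2=1+O(\sigma^2)$ give

$$P_{jj}=\frac{|\phi_j|}{\rho\,j\omega\sin(\arg\phi_j)}+O(\sigma),\qquad j\sin(\arg\phi_j)>0.$$

If $\gamma_j\ge1$, then $\phi_j$ has a nonzero real limit, so $P_{jj}\to+\infty$.

If $\gamma_j<1$, then $\psi_j\to e^{i\vartheta_j}$, where $\vartheta_j=\operatorname{sgn}(j)\arccos(-\gamma_j)$. On these indices,

$$P_{jj}\to\frac1{\rho\,j\omega\sin\vartheta_j},\qquad P_{jl}\to\frac{1-e^{i(\vartheta_j-\vartheta_l)}}{i(j-l)\omega}\quad(j\ne l).$$

This limiting block is diagonally congruent to $\rho^{-1}I-W$, where $W_{jj}=0$ and

$$W_{jl}=2\sqrt{j\sin\vartheta_j}\,\sqrt{l\sin\vartheta_l}\ \frac{\sin[(\vartheta_j-\vartheta_l)/2]}{j-l}.$$

The real symmetric matrix $W$ is nonzero and has trace zero, so its largest eigenvalue $\Lambda_N$ is positive.

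If $\rho\Lambda_N<1$, a Schur complement with respect to the divergent block shows that $P>0$ for small $d$. If $\rho\Lambda_N>1$, then $P$ is not positive semidefinite for small $d$. Feasibility is monotone in $\sigma$, so

$$\lim_{d\downarrow0}\frac{\mu\sigma^*(N,d)}d=\frac1{\Lambda_N}.$$

*The limit $N\to\infty$.* Only a fixed finite set of indices is excluded from $W$. For indices of equal sign, $|\vartheta_j-\vartheta_l|=O(|j^{-2}-l^{-2}|)$, so $W_{jl}=O(|jl|^{-1/2})$. For $j,l>0$, we have $|W_{j,-l}|\le1$, and $W_{j,-l}-2\sqrt{jl}/(j+l)\to0$ as $j,l\to\infty$. After padding with zeros, $W$ is thus within $o(N)$ in Frobenius norm of

$$\begin{pmatrix}0&W'\\W'&0\end{pmatrix},\qquad W'=\Big[\frac{2\sqrt{jl}}{j+l}\Big]_{j,l=1}^N.$$

The step kernels with values $W'_{jl}$ converge in $L^2((0,1)^2)$ to $2\sqrt{xy}/(x+y)$, and their operator norms are $\|W'\|/N$. Hence $\Lambda_N/N\to\lambda$.

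Testing on the constant function gives a lower bound for $\lambda$, and the Hilbert–Schmidt norm gives an upper bound:

$$\lambda\ge\int_0^1\frac{2\sqrt t}{1+t}\,dt=4-\pi,\qquad\lambda^2\le\int_0^1\frac{4t}{(1+t)^2}\,dt=4\ln2-2.$$

These imply $1.13<1/\lambda<1.17$. ∎

### E. Proof of Proposition 2

We use the usual cascade of a fast position loop and an outer force loop:

$$u=-f+M[\gamma^2(x_r-x)-2\gamma\dot x],\qquad x_r=Z^{-1}(1-B)y,\qquad y=f-F_d+(1-B)y.$$

On $\overline\Pi$, the Hermitian part of $Z$ is at least $K/2$. The filters $Z^{-1}$ and $1-B$ are therefore proper and have no pole there, and $1-B$ is strictly proper.

The inner loop gives $x=R_\gamma x_r$, where

$$R_\gamma=\big[M^{-1}(M+\Delta)s^2/\gamma^2+(2s/\gamma+1)I\big]^{-1}.$$

The matrix $M^{-1}(M+\Delta)$ is similar, through $M^{1/2}$, to a symmetric matrix with spectrum in $[1-\mu/m,1+\mu/m]$. For large $\gamma$, $R_\gamma$ is thus holomorphic and uniformly bounded on $\overline\Pi$. It tends to $I$ on bounded sets, uniformly in $\Delta$.

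Since $1-B$ vanishes at infinity, we can choose $\gamma$ so that $\|(1-B)(R_\gamma-I)\|\le1/2$ on $\overline\Pi$ for all $\|\Delta\|\le\mu$. The outer loop equation is

$$Z\,[I+(1-B)(R_\gamma-I)]\,Z^{-1}y=F^*-F_d.$$

Its determinant has no zero in $\overline\Pi$, and none of the interconnected blocks has a pole there. All closed-loop poles therefore lie in $\operatorname{Re}s<-\sigma$. Finally, $f-F_d=By$, and $B(s_j)=0$ for $|j|\le N$. ∎
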